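# Lower Bounds on Argument Preferences for Prioritised Default Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an argument preference must know about a prioritised default theory in order to reproduce its extensions, in the ASPIC⁺ instantiation of Young, Modgil and Rodrigues. Suppose the preference sees the two arguments being compared and $a$ further bits about the theory, and distinguishes at most $2^b$ grades of strength. For $n$ totally ordered defaults under grounded semantics, we prove $a+b\ge n-O(\log n)$ for arbitrary preferences, and attain $a+b\le n+1$ for every integer $0\le a\le n$. Under stable semantics we prove $2a+b\ge n-O(\log n)$ in general, and $a+b\ge n-1$ for preorders satisfying two familiar structural conditions. Re-ranking the defaults and applying the disjoint elitist order takes $\Theta(2^n/\sqrt n)$ rankings, and the published ranking fails on a theory with six defaults. If defaults may tie, even in only two priority classes, stable semantics requires $a=\Omega(2^n/\sqrt n)$ *bits* whatever $b$ is, and this is tight. The lower bounds for arbitrary preferences use theories of length exponential in $n$. The others use theories of polynomial length.

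## 1 Introduction

A non-monotonic logic has an argumentation semantics when its inferences are the conclusions of the justified arguments in a Dung framework [4]. In ASPIC⁺ [6], the logic supplies the arguments and attacks, and a preference relation decides which attacks succeed. For Brewka's prioritised default logic (PDL) [3], Young, Modgil and Rodrigues [1, 2] proposed the *structure preference order*. It inspects the whole theory, re-ranks the defaults, and compares arguments by the sets of defaults they use.

For totally ordered defaults, some correct preference always exists: compute the extension, then prefer the arguments that agree with it. This explains nothing, because the answer is already in the preference. A representation theorem is informative to the extent that its preference is simple and needs little knowledge of the theory. The question left in [1] of treating partial priorities without linearising them raises the same issue.

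Earlier work asks whether particular preferences succeed. Weakest link captures preferred subtheories, where defaults have no antecedents [6]. Liao et al. [7] represent the greedy procedure by the disjoint elitist order when rules link single literals. Pardo and Straßer [8] correct earlier translations and extend them to modular orders. The closest negative result is due to Chen, Pardo, van der Torre and Yu [9] (see also [10]). Working with modular orders, they prove an impossibility theorem for PDL under Dung's axioms [5], which include context independence. It does not say how much context is needed.

In this note we determine that amount. We allow a method to choose among $K=2^a$ preferences, by any procedure whatever, each having at most $L=2^b$ grades. For $n$ defaults we obtain the following bounds.

| Priorities | Preferences | Semantics | Necessary | Sufficient |
|---|---|---|---|---|
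| total | rule-set | grounded or stable | $K=\Omega(2^n/\sqrt n)$ | $K=O(2^n/\sqrt n)$ |
| total | regular | grounded or stable | $KL\ge 2^{n-1}$ | $KL\le 2^{n+1}$ |
| total | arbitrary | grounded | $KL\ge 2^n/(n+1)^2$ | $KL\le 2^{n+1}$ |
| total | arbitrary | stable | $K^2L\ge 2^{n-4}/(n+1)^3$ | $KL\le 2^{n+1}$ |
| two classes | arbitrary | stable | $\log K=\Omega(2^n/\sqrt n)$ | $\log K=O(2^n/\sqrt n)$ |

Rule-set and regular preferences are defined in Section 3, and both classes contain the orders of [1]. The last three lower bounds use theories of exponential length.

With total priorities, $n$ bits suffice to say which defaults are accepted. So under grounded semantics, a preference with polynomially many grades needs almost as many bits as the answer itself.

Section 2 fixes the instantiation. Section 3 gives a counterexample to the representation theorem of [1] and defines our measures. Section 4 proves the lower bounds for total priorities, and Section 5 gives the matching construction. Section 6 treats partial priorities, and Section 7 concludes. Appendix A proves a lemma used in Section 5.

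## 2 Background

Logarithms are to base 2. For a finite set $Z$ of indices, let $Z_{>i}:=\{j\in Z\mid j>i\}$ and $val(Z):=\sum_{j\in Z}2^j$. We write $X<Y$ for $val(X)<val(Y)$, and $X\ominus Y$ for symmetric difference. Given atoms $p_j$, we write $p_Z$ for $\bigwedge_{j\in Z}p_j$, with $p_\varnothing=\top$.

### 2.1 Prioritised Default Logic

A *prioritised default theory* (PDT) consists of a consistent set $W$ of first order sentences, called facts, a set $D$ of closed normal defaults $d_i=(\theta_i\Rightarrow\phi_i)$ for $0\le i<n$, and a strict partial order on $D$. We identify defaults with their indices. In a *linearised* PDT (LPDT) the order is total, and we number the defaults so that **a smaller index means a higher priority**.

A default $d_i$ is *active* in $S$ iff $\theta_i\in S$, $\phi_i\notin S$ and $\neg\phi_i\notin S$. Given a linearisation of the priorities, the *run* starts from $Th(W)$. It repeatedly adds the consequent of the highest active default and closes deductively, until no default is active. The resulting consistent set $E$ is an *extension*. Following [1], its *non-blocked defaults* are
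$$NBD(E):=\{i\mid\theta_i\in E,\ \neg\phi_i\notin E\}.$$
All theories in our lower bounds are finite and propositional.

### 2.2 The ASPIC⁺ Instantiation

We use the instantiation of [1], taking every classical entailment as a strict rule. An argument has one of three forms:

1. $[\psi]$, where $\psi\in W$;
2. $[A_1,\dots,A_m\to\psi]$, where $m\ge0$ and the conclusions of the $A_j$ entail $\psi$;
3. $[A\Rightarrow_i\phi_i]$, where $A$ concludes $\theta_i$.

A defeasible step records its index. An argument is a syntactic object, so it can belong to many theories. We write $Conc(A)$ for its conclusion and $DR(A)$ for the set of defaults it uses, and extend both to sets of arguments.

Within a theory, $Args(G)$ is the set of arguments with $DR(A)\subseteq G$. An argument is *$G$-minimal* iff its top rule is a default outside $G$ and its proper subarguments lie in $Args(G)$. Every argument outside $Args(G)$ has a $G$-minimal subargument.

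We say $A$ *attacks* $B$ on a subargument $B'$ iff $B'$ ends in a default and one of $Conc(A)$, $Conc(B')$ is the negation of the other. Given a relation $\prec$, read "is less preferred than", the attack is a *defeat* iff $A\not\prec B'$.

### 2.3 Dung's Semantics

Let $Def(S)$ be the set of arguments all of whose defeaters are defeated by $S$. The *grounded extension* is the least fixed point of $Def$, reached by transfinite iteration from $\varnothing$. A set is *stable* iff it has no internal attack and defeats every argument outside it. Our proofs also hold if only internal defeats are forbidden.

A stable set consists of exactly the arguments it does not defeat, and contains the grounded extension. A defeater of a subargument defeats the whole argument. Hence stable sets, the grounded extension and all sets $Def(S)$ are closed under subarguments.

**Lemma 2.1.** *Let $E$ be an extension of a PDT.*

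1. *If $W\cup\{\phi_i\mid i\in G\}$ is consistent, then $Args(G)$ has no internal attack.*
2. *$Conc(Args(NBD(E)))=E$.*
3. *A subargument-closed set with conclusions in $E$ is contained in $Args(NBD(E))$. A stable set with conclusion set $E$ equals $Args(NBD(E))$.*

*Proof.* The conclusion of $A$ follows from $W$ and the consequents of $DR(A)$, which gives (1).

No default is active in $E$, so $\phi_i\in E$ for all $i\in NBD(E)$. This gives one inclusion in (2). The other follows by compactness and induction along the run, as every applied default is in $NBD(E)$.

In (3), each default used has its antecedent and consequent in the consistent set $E$, so it is non-blocked. By (2), such a set attacks nothing in $Args(NBD(E))$. If it is stable, it therefore contains all of these arguments. ∎

## 3 Measuring Argument Preferences

### 3.1 Overview of the Problem

The structure preference order of [1] builds a ranking by repeatedly choosing the highest priority remaining default whose antecedent has an argument from the defaults already chosen. It then applies the *disjoint elitist order*: $A\prec B$ iff some member of $DR(A)-DR(B)$ is ranked below every member of $DR(B)-DR(A)$.

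This construction allows a blocked default to supply an antecedent, which the run does not.

**Example 1.** Let $W=\varnothing$ and
$$d_0=(\top\Rightarrow z),\quad d_1=(\top\Rightarrow\neg z\wedge x\wedge y),\quad d_2=(x\wedge y\Rightarrow c),$$
$$d_3=(y\Rightarrow\neg c),\quad d_4=(\top\Rightarrow x),\quad d_5=(\top\Rightarrow y).$$
The run applies $d_0,d_4,d_5,d_2$, so PDL infers $c$. The structure preference ranking is $d_0,d_1,\dots,d_5$, because $d_1$ supplies the antecedents of $d_2$ and $d_3$.

Let $G=\{0,3,4,5\}$. The set $Args(G)$ has no internal attack. A $G$-minimal argument ending in $d_1$ is defeated by an argument using only $d_0$. A $G$-minimal argument ending in $d_2$ uses $d_4$ and $d_5$. It is defeated by the argument for $\neg c$ that uses $d_3$ and $d_5$, since $d_5$ is shared and $d_3$ outranks $d_4$. So $Args(G)$ is stable and concludes $\neg c$.

Thus [1, Theorem 4.5] is false as stated. The same ranking is used in [2]. We will bound what any repair of the preference must cost.

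### 3.2 Context and Grades

**Definition 3.1.** Fix $n$. A *preference* is any binary relation $\prec$ on the set of all arguments of all theories with $n$ defaults. Two arguments $A$ and $A'$ have the same *grade* iff $A\prec B\Leftrightarrow A'\prec B$ for every $B$.

A preference may inspect everything in the two arguments, including their formulae, facts and indices. It gives the same verdict in every theory containing both, which is context independence in the sense of [5]. If arguments are compared by strengths from a scale with $L$ values, there are at most $L$ grades.

**Definition 3.2.** A preference is *grounded-correct* for an LPDT iff the conclusion set of the grounded extension is the theory's extension. It is *stable-correct* for a PDT iff the conclusion sets of the stable sets are exactly the theory's extensions. A *grounded cover* (respectively *stable cover*) of a class of theories is a family of preferences with a grounded-correct (respectively stable-correct) member for each theory in the class.

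A method that computes $a$ bits from the theory, and uses them when comparing arguments, gives a family of at most $2^a$ preferences. We place no limit on that computation.

**Definition 3.3.** A preference is *regular* iff it is the strict part of a preorder $\precsim$ such that

1. $B\precsim A$ whenever $A$ is a subargument of $B$, and
2. $[A\to\psi]$ is equivalent to $A$.

It is a *rule-set preference* iff $A\prec B\Leftrightarrow DR(A)\lhd DR(B)$, where $\lhd$ is the strict part of a preorder $\unlhd$ on sets of indices such that $\Gamma\subseteq\Gamma'$ implies $\Gamma'\unlhd\Gamma$.

Rule-set preferences are regular. Any total ranking under the disjoint elitist order gives a rule-set preference [1, Lemma 4.1 and Appendix A].

### 3.3 A Necessary Condition for Correctness

**Lemma 3.1.** *Let $\prec$ be grounded-correct or stable-correct for an LPDT with extension $E$. Suppose $\phi_0\in E$, and $W\cup\{\neg\phi_0,\phi_1,\dots,\phi_{n-1}\}$ is consistent. Then some argument that ends in $d_0$, and uses $d_0$ nowhere else, is defeated by no argument that avoids $d_0$.*

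*Proof.* The set $S=Args(D-\{0\})$ has no internal attack and no argument for $\phi_0$. It suffices to find an argument outside $S$ that $S$ does not defeat, and pass to a $(D-\{0\})$-minimal subargument.

In the stable case, $Conc(S)\ne E$. So $S$ is not stable, and such an argument exists.

In the grounded case, the grounded extension contains an argument outside $S$. Take one that enters at the earliest stage of the iteration. It is defended by a subset of $S$, which defeats no member of $S$. So it has no defeater in $S$. ∎

## 4 Lower Bounds for Total Priorities

Three of our bounds hold when only the facts vary. They use the fixed defaults
$$D_n:=\{d_i=(q_i\Rightarrow p_i)\mid 0\le i<n\}.$$
A formula in the $p$-atoms *holds at* $Z$ iff it is true when exactly the $p_i$ with $i\in Z$ are true.

With $D_n$ we use only two kinds of facts. The first are conjunctions of implications $\chi\to q_i$, where $\chi$ is a monotone formula in the $p$-atoms. The second are *constraints* on the $p$-atoms that remain true when atoms are made false. If the constraints hold at $Z$, then $W\cup\{p_Z\}$ has a least model. It follows that this set entails

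- $p_i$ iff $i\in Z$;
- $q_i$ iff the left side of one of the implications $\chi\to q_i$ holds at $Z$;
- $\neg p_i$ iff some constraint fails at $Z\cup\{i\}$.

We use these observations to calculate runs.

### 4.1 Rule-Set Preferences

**Theorem 4.1.** *Let $n\ge4$. Every grounded or stable cover of the LPDTs over $D_n$ by rule-set preferences has at least $\binom{n-2}{\lfloor(n-2)/2\rfloor}$ members. Conversely, some $\binom n{\lfloor n/2\rfloor}$ total rankings under the disjoint elitist order form a grounded and stable cover of all LPDTs with $n$ defaults.*

The two numbers differ by a factor of at most four.

*Proof.* Let $J=\{1,\dots,n-2\}$. For $X\subseteq J$ of size $\lfloor(n-2)/2\rfloor$, take the facts
$$\top\to q_j\quad(j\in X\cup\{n-1\}),\qquad p_{n-1}\to q_i\quad(i\in J),$$
$$p_{n-1}\wedge p_X\to q_0,\qquad\neg(p_0\wedge p_i)\quad(i\in J-X).$$
The run applies $X$, then $d_{n-1}$, then $d_0$.

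For a correct preference, Lemma 3.1 gives an argument $A$ ending in $d_0$. As $A$ derives $q_0$, we have $DR(A)\supseteq X\cup\{n-1\}$. For each $i\in J-X$ there is an argument for $\neg p_0$ using exactly $d_i$ and $d_{n-1}$, and it does not defeat $A$. Therefore
$$\{i,n-1\}\lhd DR(A)\unlhd\{j,n-1\}\qquad\text{for all }i\in J-X,\ j\in X.$$
If the same preference served another set $Y$ of the same size, then $i\in Y-X$ and $j\in X-Y$ would give opposite strict inequalities. This proves the lower bound.

For the converse, the subsets of an $n$-element set can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains [11]. For each chain, choose a ranking in which all its sets are top segments. Given an LPDT, use a ranking in which $G=NBD(E)$ is a top segment.

Every member of $Args(G)$ is then strictly preferred to every other argument, so it is undefeated. If a $G$-minimal argument ends in $d_i$, then $\theta_i\in E$, and hence $\neg\phi_i\in E$. So $Args(G)$ defeats it. Thus $Args(G)$ is the grounded extension and the only stable set. ∎

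### 4.2 Regular Preferences

A regular preference can see the order in which an argument uses its defaults. This can replace knowledge of the theory, but only at the cost of more grades.

**Theorem 4.2.** *If $K$ regular preferences, each with at most $L$ grades, form a grounded or stable cover of the LPDTs with $n$ defaults and no facts, then $KL\ge2^{n-1}$.*

*Proof.* Let $J=\{1,\dots,n-1\}$. For $X\subseteq J$, let $T_X$ have the defaults
$$d_i=(p_{X_{>i}}\Rightarrow p_i)\quad(i\in J),\qquad d_0=(p_X\Rightarrow\psi_X),\quad\text{where }\psi_X:=p_0\wedge\bigwedge_{i\in J-X}\neg p_i.$$
Suppose $h\in X$ and the run has applied exactly $X_{>h}$. The antecedent of $d_i$ is then known iff $i\ge h$, so $d_h$ comes next. The run therefore applies $X$ in decreasing order of index, and then $d_0$, which blocks the rest.

Fix a preference in the cover. For each $T_X$ for which it is correct, let $A_X$ be given by Lemma 3.1. We claim that $A_Y\prec A_X$ whenever $X<Y$.

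Let $i=\max(X\ominus Y)$, so $i\in Y-X$. Since $A_Y$ derives $p_Y$ without $d_0$, it uses $d_i$. Let $B$ be a smallest subargument of $A_Y$ ending in $d_i$. In $T_Y$, every $d_j$ with $j<i$ has $p_i$ as a conjunct of its antecedent. By minimality, $B$ uses no such default. The defaults with $j\ge i$ are identical in $T_X$ and $T_Y$, so $B$ is also an argument of $T_X$.

In $T_X$, the argument $B'=[B\to\neg\psi_X]$ attacks $A_X$ and avoids $d_0$. Hence $B'\prec A_X$. Regularity gives $A_Y\precsim B\precsim B'$, which proves the claim.

As $A_X\not\prec A_X$, the arguments $A_X$ have distinct grades. So one preference serves at most $L$ of the $2^{n-1}$ theories. ∎

### 4.3 Arbitrary Preferences under Grounded Semantics

Without regularity, an argument may gain strength from idle premises that display what it knows about the theory. To handle this we use nested sets of facts, so that every argument of one theory remains available in the next. Counting changes along such a chain resembles the mind-change method for bounded queries [14].

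Let $I=\{m,\dots,n-1\}$ for some $m$. For $Y\subseteq I$ and $i\in I$, let $\chi_{Y,i}$ be a monotone formula that holds at $Z$ iff $val(Z_{>i})\ge val(Y_{>i})$. Define
$$\gamma_Y:=\bigwedge_{i\in I}(\chi_{Y,i}\to q_i).$$

**Lemma 4.3.** *If $Y\le U$, then $\gamma_Y\models\gamma_U$. If $h\in Y$ and $i\in I$, then $\chi_{Y,i}$ holds at $Y_{>h}$ iff $i\ge h$.*

*Proof.* If $Y\le U$, then $val(Y_{>i})\le val(U_{>i})$, so $\chi_{U,i}\models\chi_{Y,i}$. For the second statement, $(Y_{>h})_{>i}$ is a subset of $Y_{>i}$, and the two are equal iff $i\ge h$. ∎

So $\gamma_Y$ steers the run through $Y$ in decreasing order of index, and adding $\gamma_U$ for $U>Y$ makes no difference.

**Theorem 4.4.** *If $K$ arbitrary preferences, each with at most $L$ grades, form a grounded cover of the LPDTs over $D_n$, then*
$$K(nL+1)\ge\binom n{\lceil n/2\rceil}.$$
*In particular, $KL\ge2^n/(n+1)^2$.*

*Proof.* Take $I=\{0,\dots,n-1\}$ and $k=\lceil n/2\rceil$. Let $\kappa$ say that at most $k$ of the $p_i$ are true. With $X$, $Y$ and $U$ ranging over the $k$-subsets of $I$, let $T_Y$ have the facts
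$$W_Y:=\{\kappa\}\cup\{\gamma_U\mid U\ge Y\}.$$
By Lemma 4.3 the run applies $Y$, after which $\kappa$ blocks every other default. Fix a preference, and consider only those $Y$ for which it is grounded-correct.

*1. For each $i\in Y$, some argument for $p_i$ is undefeated in $T_Y$.*

Let $S=Def(\varnothing)$ be the set of undefeated arguments. By Lemma 2.1(3), $DR(S)\subseteq Y$. Suppose the inclusion is strict. Then $S$ uses fewer than $k$ defaults, so it concludes no $\neg p_j$ and attacks nothing. Hence $Def(S)=S$, and $S$ is the grounded extension. But $S$ has no argument for $p_i$ when $i\in Y-DR(S)$, contradicting correctness. So $DR(S)=Y$, and closure under subarguments gives the claim.

*2. The preference serves at most $nL+1$ theories.*

Let $\Phi(Y)$ be the set of pairs $(j,g)$ such that $T_Y$ has an argument for $\neg p_j$ of grade $g$. If $X<Y$, then $W_Y\subseteq W_X$, so $\Phi(Y)\subseteq\Phi(X)$.

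Suppose that equality holds. Choose $i\in Y-X$ and an argument $A$ for $p_i$ that is undefeated in $T_Y$. It is also an argument of $T_X$. Any defeater of $A$ in $T_X$ concludes some $\neg p_j$. Then $T_Y$ has an argument with the same conclusion and grade, which would also defeat $A$. So $A$ is undefeated in $T_X$ and belongs to its grounded extension. This contradicts $i\notin X$.

The sets $\Phi(Y)$ therefore form a strict chain of subsets of a set of size at most $nL$. This proves step 2, and summing over the preferences gives the theorem. ∎

**Remark.** The set $W_Y$ can be exponentially large, but it is equivalent to $\{\kappa,\gamma_Y\}$, which can be written in polynomial length. Suppose comparisons are unchanged when a fact inside an argument is replaced by a strict argument for it. This is so whenever only the defeasible steps matter. Then the proof works for the short theories too: transfer arguments from $T_Y$ to $T_X$ by replacing $[\gamma_Y]$ with $[[\gamma_X]\to\gamma_Y]$.

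### 4.4 Arbitrary Preferences under Stable Semantics

Step 1 above is special to grounded semantics. For stable semantics, we make the same set of defaults alternate many times between being right and wrong.

**Theorem 4.5.** *If $K$ arbitrary preferences, each with at most $L$ grades, form a stable cover of the LPDTs over $D_n$, then $16(n+1)^3K^2L\ge2^n$.*

*Proof.* Let $m$ be least with $2^m\ge2K(n+1)$, so that $2^m<4K(n+1)$. If $m\ge n$ we are done. Otherwise put $J=\{0,\dots,m-1\}$ and $I=\{m,\dots,n-1\}$.

Call the $\lceil m/2\rceil$-subsets of $J$ *outcomes*, and the $\lceil(n-m)/2\rceil$-subsets of $I$ *keys*. Their respective numbers $M$ and $N$ satisfy
$$M\ge\frac{2^m}{n+1}\ge2K,\qquad N\ge\frac{2^{n-m}}{n+1}\ge\frac{2^n}{4K(n+1)^2}.\tag{4.1}$$

*1. The theories.*

Let $\kappa$ say that at most $\lceil m/2\rceil$ of the $p_j$ with $j\in J$ are true. For a key $U$ and an outcome $O$, put $\delta_{U,O}:=\bigwedge_{i\in I\cup O}(p_U\to q_i)$. The theory $T_{Y,O}$ has the facts
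$$\{\kappa,\gamma_Y,\delta_{Y,O}\}\cup\{\gamma_U,\ \delta_{U,O'}\mid U>Y\text{ a key},\ O'\text{ an outcome}\}.$$
Its run first applies $Y$, by Lemma 4.3, since no $\delta$ fires before a whole key has been applied. At that point only $\delta_{Y,O}$ fires. The defaults in $O$ outrank those in $I$, so they are applied next and block $J-O$. The rest of $I$ follows. The non-blocked defaults are therefore $I\cup O$, whatever $Y$ is.

If $Y>Y'$, every fact of $T_{Y,O}$ is a fact of $T_{Y',O'}$, for all $O$ and $O'$.

*2. Many theories share a preference.*

Assign to each pair $(Y,O)$ a member of the cover that is correct for $T_{Y,O}$. Call the pair *shared* iff some $(Y,O')$ with $O'\ne O$ is assigned the same member. Each key has at most $K$ unshared pairs. So at least $N(M-K)\ge NM/2$ pairs are shared.

*3. A preference has at most $2(nL+1)$ shared pairs with a given outcome.*

Fix a preference and an outcome $O$, and let $Y_1>\dots>Y_r$ be the keys of these pairs. Let $S_t$ be the set $Args(I\cup O)$ of $T_{Y_t,O}$. It is stable there, by Lemma 2.1(3). Let $\Phi_t$ be the set of pairs $(j,g)$ such that $S_t$ has an argument for $\neg p_j$ of grade $g$. Then $\Phi_1\subseteq\dots\subseteq\Phi_r$, and it suffices to show that $\Phi_t\ne\Phi_{t+2}$.

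Suppose they are equal. Choose $O'\ne O$ such that the preference is correct for $T'=T_{Y_{t+1},O'}$. Let $S'$ be the set $Args(I\cup O)$ of $T'$. It contains $S_t$, and has no internal attack by Lemma 2.1(1).

An argument of $T'$ outside $S'$ is an argument of $T_{Y_{t+2},O}$ outside $S_{t+2}$, so $S_{t+2}$ defeats it. As $\Phi_t=\Phi_{t+2}$, so does $S_t$. Thus $S'$ is stable in $T'$. But $S'$ concludes $p_i$ for $i\in O-O'$, contradicting correctness.

Steps 2 and 3 give $NM/2\le2KM(nL+1)$, so $N\le4K(n+1)L$. The result follows from (4.1). ∎

### 4.5 Summary

Under either semantics, a single preference that is correct for all LPDTs needs $2^{n-O(\log n)}$ grades. A cover by preferences with polynomially many grades needs exponentially many members. A cover by rule-set preferences needs exponentially many members however many grades they have.

## 5 Attaining the Bounds

We now show that Theorem 4.2 is tight within a factor of four, and Theorem 4.4 within a polynomial factor, for every number of context bits from $0$ to $n$.

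### 5.1 A Fixed Schedule for the Run

For $t\ge1$, let $\nu(t)$ be the position of the lowest 1 in the binary expansion of $t$. This gives the ruler sequence $0,1,0,2,0,1,0,3,\dots$, familiar from the Tower of Hanoi.

Given an LPDT with extension $E$, let $S_0:=Th(W)$. For $1\le t<2^n$, let $S_t:=Th(S_{t-1}\cup\{\phi_{\nu(t)}\})$ if $d_{\nu(t)}$ is active in $S_{t-1}$, and $S_t:=S_{t-1}$ otherwise.

Define the *time* $\tau(A)$ of an argument as follows.

- A fact has time $0$.
- A strict step has the largest time of its immediate subarguments, or $0$ if it has none.
- $\tau([A\Rightarrow_i\phi_i])$ is the least $t\ge\tau(A)$ whose bit $i$ is 1.

In the last case, if bit $i$ of $\tau(A)$ is 0, the step sets that bit and clears the lower ones. Then $t>\tau(A)$ and $\nu(t)=i$. It follows that times are below $2^n$, and that bit $i$ of $\tau(A)$ can be 1 only if $i\in DR(A)$. No subargument has a later time than the whole argument.

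**Lemma 5.1.** *Let $G=NBD(E)$.*

1. *$S_{2^n-1}=E$.*
2. *If $A\in Args(G)$, then $Conc(A)\in S_{\tau(A)}$.*
3. *If $\psi\in S_t$, then some $A\in Args(G)$ concludes $\psi$ and has $\tau(A)\le t$.*

*Proof.* See Appendix A. ∎

### 5.2 The Representation Theorem

**Theorem 5.2.** *For each integer $0\le a\le n$, the LPDTs with $n$ defaults have a grounded and stable cover by at most $2^a$ regular preferences, each with at most $2^{n-a}+1$ grades.*

*Proof.* For $H\subseteq\{0,\dots,a-1\}$, define
$$v(A):=\begin{cases}\infty&\text{if }DR(A)\cap H\ne\varnothing,\\ \lfloor\tau(A)/2^a\rfloor&\text{otherwise,}\end{cases}$$
and let $A\prec_HB$ iff $v(A)>v(B)$. This preference is regular and has at most $2^{n-a}+1$ grades. Given an LPDT, put $G=NBD(E)$ and choose $H=\{0,\dots,a-1\}-G$.

*1. Every $B\notin Args(G)$ is defeated by some $A\in Args(G)$ with $v(A)<v(B)$.*

Passing to a subargument, we may assume $B=[B'\Rightarrow_i\phi_i]$ is $G$-minimal. Then $\theta_i\in E$ and $i\notin G$, so $\neg\phi_i\in E$. If $i<a$, then $v(B)=\infty$, and any argument for $\neg\phi_i$ in $Args(G)$ will do.

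Let $i\ge a$ and $t=\tau(B)$. Since $i\notin DR(B')$, we have $t>\tau(B')$ and $\nu(t)=i$. By Lemma 5.1(2), $\theta_i\in S_{t-1}$. Since $\phi_i\notin E$, step $t$ does not apply $d_i$, and so $\neg\phi_i\in S_{t-1}$. Lemma 5.1(3) gives $A\in Args(G)$ for $\neg\phi_i$ with $\tau(A)<t$. As $2^a$ divides $t$, we have $v(A)<v(B)$.

*2. Every $C\in Args(G)$ is in the grounded extension.*

We use induction on $v(C)$, which is finite. A defeater $B$ of $C$ lies outside $Args(G)$ and has $v(B)\le v(C)$. By step 1 it is defeated by some $A\in Args(G)$ with $v(A)<v(C)$. By induction, $A$ is in the grounded extension. So the grounded extension defends $C$, and hence contains it.

Thus $Args(G)$ is stable and contained in the grounded extension. It is therefore the grounded extension and the only stable set. Its conclusion set is $E$. ∎

## 6 On Partial Priorities

With total priorities, the case $a=0$ of Theorem 5.2 shows that enough grades remove all need for context. Once defaults may tie, the number of preferences needed is doubly exponential, however many grades they have.

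A PDT has *two priority classes* iff its defaults form two antichains, with every member of the upper one above every member of the lower one.

### 6.1 The Lower Bound

The proof adapts a device from [9], in which applying either of two tied defaults can activate a stronger default against the other. We let one theory contain exponentially many such situations, and then use a rectangle argument of the kind common in communication complexity [13].

**Theorem 6.1.** *Let $n\ge6$ and $N=\binom{n-4}{\lfloor(n-4)/2\rfloor}$. Every stable cover of the PDTs with $n$ defaults and two priority classes, by arbitrary preferences, has at least $\frac12(3/2)^{\lfloor N/3\rfloor}$ members.*

*Proof.* Let $k=\lfloor(n-4)/2\rfloor$, and let $\mathcal Z$ consist of the $N$ subsets of $\{0,\dots,n-5\}$ of size $k$. For $F\subseteq\mathcal Z$, choose a formula $\sigma_F$ in $p_0,\dots,p_{n-5}$ that holds at $Z\in\mathcal Z$ iff $Z\in F$. Put
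$$\rho_F:=(\sigma_F\wedge x)\vee(\neg\sigma_F\wedge y).$$

The theory $T_{F,F'}$ has one fact $\kappa$, saying that at most $k$ of the $p_i$ are true. Its lower class is $\{\top\Rightarrow x,\ \top\Rightarrow y\}$. Its upper class consists of the *selectors* $\top\Rightarrow p_i$ for $0\le i\le n-5$, and the two *rivals*
$$\rho_F\Rightarrow\neg(x\wedge y),\qquad\rho_{F'}\Rightarrow\neg(y\wedge x).$$
The defaults are numbered in the same way in all these theories. Let $Agr(F,F'):=\mathcal Z-(F\ominus F')$ be the set on which $F$ and $F'$ agree.

*1. For $Z\in\mathcal Z$, the set $E_Z:=Th(\{\kappa,p_Z,x,y\})$ is an extension iff $Z\in Agr(F,F')$.*

Every run begins by applying $k$ selectors, and any $Z\in\mathcal Z$ can be selected. This decides all the $p$-atoms. The first rival's antecedent is then equivalent to $x$ if $Z\in F$, and to $y$ otherwise. The same holds for the second rival and $F'$.

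If both rivals wait for the same atom, a linearisation can add the other atom first. Both lower defaults are then applied, and both rivals are blocked. If they wait for different atoms, the first lower default applied activates a rival. This outranks the remaining lower default, so the extension contains $\neg(x\wedge y)$.

*2. A preference tests the two rivals separately.*

Fix a preference. Let $G_Z$ consist of the selectors in $Z$ and the two lower defaults. The set $Args(G_Z)$ does not depend on $F$ or $F'$. It has no internal attack, and its conclusion set is $E_Z$.

Let $\alpha(F)$ be the set of $Z$ for which $Args(G_Z)$ defeats every $G_Z$-minimal argument ending in a selector or in the first rival. Let $\beta(F')$ be the set of $Z$ for which it defeats every $G_Z$-minimal argument ending in the second rival. A $G_Z$-minimal argument uses at most one rival, so these sets depend only on $F$ and only on $F'$ respectively.

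Now $Args(G_Z)$ is stable in $T_{F,F'}$ iff $Z\in\alpha(F)\cap\beta(F')$. By step 1 and Lemma 2.1(3), correctness for $T_{F,F'}$ implies
$$Agr(F,F')=\alpha(F)\cap\beta(F').\tag{6.1}$$

*3. Few pairs satisfy (6.1).*

Let $e=\lfloor N/3\rfloor$ and $M=\lfloor(N+e)/2\rfloor$, so that $e\le M\le2N/3$. There are $2^N\binom Ne$ pairs with $|Agr(F,F')|=e$.

If such a pair satisfies (6.1), then $|\alpha(F)|+|\beta(F')|\le N+e$, so one of the two sets has size at most $M$. If it is $\alpha(F)$, the pair is determined by $F$ and the $e$-element subset $Agr(F,F')$ of $\alpha(F)$. The other case is symmetric. So one preference serves at most $2\cdot2^N\binom Me$ of these pairs. A cover therefore has at least
$$\frac{\binom Ne}{2\binom Me}\ge\frac12\left(\frac NM\right)^e\ge\frac12\left(\frac32\right)^e$$
members. ∎

These theories can be written with $O(nN)$ symbols. So the context required is within a factor polynomial in $n$ of a full copy of the theory.

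### 6.2 The Upper Bound

The bound is matched by telling the preference all the extensions.

**Theorem 6.2.** *The PDTs with $n$ defaults have a stable cover by at most $3^{\binom n{\lfloor n/2\rfloor}}$ preferences, not necessarily regular, each with at most three grades.*

*Proof.* Given a PDT, let $\mathcal F$ be the family of sets $NBD(E)$, over all its extensions $E$. Suppose $NBD(E)\subseteq NBD(E')$. Then $E\subseteq E'$ by Lemma 2.1(2). By induction along the run for $E'$, each default it applies is non-blocked in $E$, so $E=E'$. Thus $\mathcal F$ is an antichain. By Hansel's theorem [12], there are at most $3^{\binom n{\lfloor n/2\rfloor}}$ antichains of subsets of an $n$-element set.

For each non-empty antichain $\mathcal F$, fix some $G_0\in\mathcal F$. Put $v(A)=0$ if $DR(A)\in\mathcal F$, put $v(A)=1$ if $DR(A)\subsetneq G_0$, and put $v(A)=2$ otherwise. Let $A\prec B$ iff $v(A)>v(B)$.

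Let $G=NBD(E)$. Each $\psi\in E$ has an argument of value 0 in $Args(G)$: apply one strict step to finitely many facts and to arguments ending in each default of $G$. These arguments defeat every $G$-minimal argument, so $Args(G)$ is stable.

Conversely, let $S$ be stable, and suppose it has no member of value 0. Any member attacking $Args(G_0)$ lies outside $Args(G_0)$, so it has value 2 and its attack fails. Hence $Args(G_0)\subseteq S$. This is a contradiction, since $Args(G_0)$ has members of value 0.

So $S$ contains some $A$ with $DR(A)=NBD(E)$ for an extension $E$. Being stable, $S$ contains all facts and is closed under subarguments and strict steps. It therefore contains an argument of value 0 for every $\psi\in E$, and defeats everything outside $Args(NBD(E))$. Hence $Conc(S)=E$. ∎

### 6.3 Summary

With partial priorities, stable semantics takes $\Theta(2^n/\sqrt n)$ bits of context, and two priority classes already need that many.

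## 7 Discussion and Conclusion

We have measured how far the approach of [1] can be taken. Its representation theorem can be repaired by a different ranking, but choosing the ranking takes $n-\frac12\log n+O(1)$ bits. Preferences that inspect the structure of arguments can save those bits. Under grounded semantics, or under stable semantics with regularity, each bit saved costs one bit of argument strength, up to an additive logarithmic term. For partial priorities, a preference that yields all the extensions as stable sets needs, in the worst case and up to a constant factor, as many bits as it takes to specify them.

There are three limits to these results. Firstly, the arguments and attacks are those of [1]. Translations that add auxiliary rules or undercutting attacks are not covered.

Secondly, Theorem 4.5 bounds $2a+b$ rather than $a+b$. It matches Theorem 5.2 to first order when $a=o(n)$, but we have not determined the whole trade-off for irregular preferences under stable semantics.

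Lastly, Theorems 4.4 and 4.5 use exponentially many facts. The remark after Theorem 4.4 removes the need for this in the grounded case, when preferences ignore how facts are derived. We do not know whether the same bounds hold for arbitrary preferences on theories of polynomial length.

## Appendix A Properties of the Schedule

We prove the three parts of Lemma 5.1.

*Part 1.* We first show the following by induction on $i\le n$.

> If $u<2^n$ is a multiple of $2^i$, then no $d_j$ with $j<i$ is active in $S_{u+2^i-1}$.

This is vacuous for $i=0$. For the step, let $u$ be a multiple of $2^{i+1}$ and put $t=u+2^i$, so that $\nu(t)=i$. By induction, no $d_j$ with $j<i$ is active in $S_{t-1}$ or in $S_{t+2^i-1}$.

If $d_i$ is active in $S_{t-1}$, it is applied and is never active again. Otherwise no $d_j$ with $j\le i$ is active in $S_{t-1}$. Steps $t,\dots,t+2^i-1$ examine only these defaults, so they change nothing. In both cases the statement holds for $i+1$.

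Taking $i=\nu(t)$ and $u=t-2^i$ shows that any default applied at step $t$ is the highest active one. Taking $i=n$ and $u=0$ shows that none is active at the end. So the schedule performs the run, and $S_{2^n-1}=E$.

*Part 2.* We use induction on $A$. Facts and strict steps are immediate, since the sets $S_t$ increase and are deductively closed. Let $A=[A'\Rightarrow_i\phi_i]$ with $i\in G$, and put $t=\tau(A)$.

If bit $i$ of $\tau(A')$ is 1, then $A'$ has a subargument ending in $d_i$, whose time is at most $t$. By induction, $\phi_i\in S_t$.

Otherwise $t>\tau(A')$ and $\nu(t)=i$. By induction, $\theta_i\in S_{t-1}$. Also $\neg\phi_i\notin S_{t-1}$, because $i\in G$ and $S_{t-1}\subseteq E$. Hence $\phi_i\in S_t$.

*Part 3.* We use induction on $t$. The case $t=0$ follows from compactness, and a step that changes nothing needs no proof.

Suppose step $t$ applies $d_i$, so that $i=\nu(t)\in G$. By induction, $\theta_i$ has an argument in $Args(G)$ of time at most $t-1$. Appending $d_i$ gives an argument for $\phi_i$ of time at most $t$, because bit $i$ of $t$ is 1.

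If $\psi\in S_t$, then the material implication $\phi_i\to\psi$ lies in $S_{t-1}$, so it has an argument in $Args(G)$ of time at most $t-1$. One strict step combines the two arguments into an argument for $\psi$ of time at most $t$. ∎
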